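# A Sharp Log-Squared Threshold for First-Action Menus with a Fixed Number of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a minimum first-action menu can be approximated when the number $d\ge2$ of objectives is fixed and features are written in binary. For layered planning graphs of horizon $H$, width $S$, and input length $N$, put $\tau=(d-1)\log_2H\cdot\ln S$. For any additive tolerance, a deterministic algorithm finds a menu within a factor $\tau+O(\log H+\log S)$ of the minimum in time $N^{O(\log H)}$. We prove that, for every fixed $\delta>0$, the factor $(1-\delta)\tau$ is NP-hard to achieve when the horizon is sufficiently large and at most polynomial in the width. Unless NP has quasi-polynomial-time algorithms, the best ratio attainable in quasi-polynomial time is therefore $\Theta(\log^2N)$, already for two objectives. Under the Exponential Time Hypothesis, no algorithm running in time $N^{o(\log N)}$ improves on the ratio obtained by retaining every action.

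## 1 Introduction

A planner may have to reserve its initial options before it learns how several criteria will be weighed. A carrier, for example, books departure slots first and routes each shipment only after the customer has priced delay against cost. Yang (2026) models this as choosing a smallest menu of first actions that preserves the optimal return for every linear reward. That work identifies exact synthesis with Set Cover on the vertices of a feature polytope and proves it NP-complete for two objectives with unit increments. Its algorithms for fixed $d\ge2$ either require unit increments or take time exponential in the number of vertices. This leaves a practical question: with few objectives and arbitrary numerical features, how close to the minimum can a menu be brought?

Known results give two different answers. Yang's planar reduction, combined with the hardness of Set Cover (Lund and Yannakakis 1994; Feige 1998; Moshkovitz 2015; Dinur and Steurer 2014), gives a lower bound of order $\log N$. The feature polytope has at most $N^{O(\log N)}$ vertices in the plane (Gusfield 1980) and $N^{O(d\log N)}$ in general (Chillara, Gajjar, and Raja 2026). Greedy covering (Chvátal 1979) thus achieves $O(\log^2N)$ for exact menus in fixed dimension. These vertex bounds are tight up to a constant in the exponent (Carstensen 1983; Mulmuley and Shah 2001; Gajjar and Radhakrishnan 2019; Chillara, Gajjar, and Raja 2026). A large vertex count does not itself imply hardness, since a small graph can describe very few of the set systems on its vertices. Thresholds near $\log^2$ are known for Steiner problems (Halperin and Krauthgamer 2003; Grandoni, Laekhanukit, and Li 2019), although those results do not identify a leading constant.

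In this paper, we close the gap for menus and identify the constant. For fixed $d\ge2$, and for large horizons at most polynomial in the width, the threshold is
$$\tau=(d-1)\log_2H\cdot\ln S .$$
Theorem 1 attains it up to lower-order terms in time $N^{O(\log H)}$. The algorithm also handles positive tolerances, where several actions can jointly approximate a vertex and vertex coverage no longer describes feasibility. Theorem 2, our main result, shows that $(1-\delta)\tau$ is NP-hard. Theorem 3 shows that, under the Exponential Time Hypothesis (ETH), quasi-polynomial time is needed for any nontrivial ratio.

The lower bound simulates a Set Cover instance whose universe is too large to write down. We arrange the steps of a graph along the reflected Gray code so that about $(d-1)\log_2H$ digits, each in a base close to $S$, can be prescribed independently by the weight vector. The recursive idea goes back to Carstensen and to Mulmuley and Shah. Their construction, as presented by Gajjar and Radhakrishnan, triples the length for each new digit. The constant in $\tau$ requires doubling, which Gajjar and Radhakrishnan achieve for unweighted alternation-free path sequences. We then run a reduction in the style of Feige and Moshkovitz, using splitters (Naor, Schulman, and Srinivasan 1995) so that every set is a short union of conditions on two digits. Each such condition is imposed by deleting edges.

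## 2 Problem Formulation and Polyhedral Geometry

### 2.1 Planning Graphs, Menus, and Width

We use the model of Yang (2026). A planning graph is a directed multigraph with layers $0,\dots,H$ and a single root in layer $0$. Edges join consecutive layers, and every state outside the last layer has an outgoing edge. Each edge has a feature vector in $\mathbb Q^d$, and $z(\rho)$ denotes the sum of the features along a path $\rho$. Let $A$ be the set of root edges, called first actions. For a nonempty menu $M\subseteq A$, let $Z_M$ be the set of totals of root-to-last-layer paths that start in $M$. With $W=[-1,1]^d$, define
$$V_M(w)=\max_{z\in Z_M}w^\top z,\qquad L(M)=\max_{w\in W}\bigl(V_A(w)-V_M(w)\bigr).$$

**Definition 1.** For rational $\varepsilon\ge0$, a menu is *feasible* if $L(M)\le\varepsilon$ and *exact* if $L(M)=0$. The minimum size of a feasible menu is $\mathrm{OPT}_\varepsilon$. The *width* is the least integer $S\ge2$ such that every layer has at most $S$ states and every state has at most $S$ outgoing edges.

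Throughout, $d\ge2$ is fixed, $H\ge2$, and $N$ is the binary input length. Hidden constants may depend on $d$ and on other parameters declared fixed. We write $[n]=\{1,\dots,n\}$ and $p=d-1$, and $v(P)$ denotes the number of vertices of a polytope $P$.

### 2.2 Vertices of Minkowski Sums

The first lemma is a variant of a bound of Weibel (2012) for full-dimensional polytopes in general orientations. Losing a factor of two removes both assumptions and permits a short proof.

**Lemma 1 (Partial sums).** For nonempty polytopes $P_1,\dots,P_k\subset\mathbb R^d$ with $k\ge p$,
$$v\Bigl(\sum_{i=1}^kP_i\Bigr)\le2\sum_{J\subseteq[k],\,|J|=p}v\Bigl(\sum_{i\in J}P_i\Bigr).$$

*Proof.* The weights that uniquely expose a vertex $u$ of the full sum form a nonempty open cone. Choose one of them, $w^u$, with last coordinate $\pm1$. Then $u=\sum_iu_i$, where $u_i$ is the unique maximizer of $w^u$ on $P_i$. For a vertex $y$ of $P_i$, put
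$$K_i(y)=\{w: w^\top(y-z)\ge\eta\text{ for every vertex }z\ne y\text{ of }P_i\}.$$
Here $\eta>0$ is a single constant, small enough that $w^u\in K_i(u_i)$ for all $u$ and $i$.

Fix $u$, and let $w^*$ be the point of least Euclidean norm in $\{w:w_d=w^u_d\}\cap\bigcap_iK_i(u_i)$. This is a strictly convex program in $p$ variables with linear constraints. By the optimality conditions and Carathéodory's theorem for cones, some $p$ or fewer of its inequalities already have $w^*$ as their optimum. Hence there is $J$ with $|J|=p$ such that $w^*$ is the least-norm point of $\{w:w_d=w^u_d\}\cap\bigcap_{i\in J}K_i(u_i)$.

Associate with $u$ the triple $(w^u_d,\ J,\ \sum_{i\in J}u_i)$. Its last entry is a vertex of $\sum_{i\in J}P_i$, so it decomposes uniquely into points of the summands. The triple therefore determines $(u_i)_{i\in J}$ and then $w^*$. It also determines $u$, the unique maximizer of $w^*$ on the full sum. $\square$

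Join the last layer to a new sink by zero-feature edges. If $s'$ is reachable from $s$, let $P(s,s')$ be the convex hull of the totals of paths from $s$ to $s'$, with $P(s,s)=\{0\}$. Its *span* is the difference of the two layer indices. We apply Gusfield's halving argument to $p$ such polytopes at once.

**Lemma 2 (Simultaneous halving).** Let $\Phi=S^p(4S)^{p\lceil\log_2H\rceil}$. A Minkowski sum of $k\ge1$ polytopes $P(s,s')$ of span at most $H$ has at most $2k^p\Phi$ vertices. Moreover, $\ln\Phi=\tau+O(\log H+\log S)$.

*Proof.* Let $\Phi_j$ be the largest vertex count of a sum of $p$ polytopes $P(s,s')$ of span at most $2^j$, with repetition allowed. The bound on outgoing edges gives $\Phi_0\le S^p$.

A polytope of span at most $2^{j+1}$ is the convex hull of at most $S$ polytopes $P(s,y)+P(y,s')$, where $y$ ranges over a middle layer and both parts have span at most $2^j$. Minkowski addition distributes over convex hulls of unions. A sum of $p$ such polytopes is thus the convex hull of at most $S^p$ sums, each with $2p$ summands of span at most $2^j$. Lemma 1 gives
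$$\Phi_{j+1}\le S^p\cdot2\binom{2p}{p}\Phi_j\le(4S)^p\,\Phi_j .$$
Thus $\Phi_{\lceil\log_2H\rceil}\le\Phi$. For $k\ge p$, apply Lemma 1 once more. For $k<p$, add summands $\{0\}$. The estimate for $\ln\Phi$ follows from its definition. $\square$

## 3 Greedy Synthesis with Additive Tolerance

For $\varepsilon>0$ we cover weights instead of vertices. Only slightly more constraints are needed.

**Theorem 1 (Approximate synthesis).** Fix $d\ge2$. Given a planning graph and a rational $\varepsilon\ge0$, a deterministic algorithm running in time $N^{O(\log H)}$ returns a feasible menu of size at most
$$\bigl(\tau+O(\log H+\log S)\bigr)\,\mathrm{OPT}_\varepsilon .$$
Feasibility of a given menu can be decided in the same time.

*Proof.* For $w\in W$, let $A(w)=\{a\in A:V_{\{a\}}(w)\ge V_A(w)-\varepsilon\}$. A menu is feasible exactly when it meets every $A(w)$. We list these sets.

*Phase 1: Action polytopes.* Working backward through the layers, compute the vertices of $P(s,\mathrm{sink})$ for each non-root state $s$. To do so, translate the lists of its successors and remove non-extreme points by linear programming. Each polytope $P_a=\operatorname{conv}Z_{\{a\}}$ is a translate of one of these. Next compute the vertices of $P^+=\sum_{a\in A}P_a$, adding one summand at a time and storing each vertex as $u=\sum_au_a$. Since $|A|\le S$, Lemma 2 bounds every pruned list by $2S^p\Phi$.

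*Phase 2: Sign patterns.* For a vertex $u$ of $P^+$, let $W_u$ be the polytope of weights in $W$ for which $u$ is optimal on $P^+$. These polytopes cover $W$, and $V_{\{a\}}(w)=w^\top u_a$ on $W_u$. Hence, on $W_u$, the set $A(w)$ is determined by the signs of the at most $S^2$ affine functions
$$w^\top(u_a-u_{a'})+\varepsilon\qquad(a,a'\in A).$$
They realize $O(S^{2d})$ sign vectors in $\mathbb R^d$ (Edelsbrunner 1987). Insert the functions one at a time and test each extended sign vector for realizability in $W_u$ by linear programming. This lists all the sets $A(w)$, of which there are $O(S^{3d}\Phi)$.

*Phase 3: Covering.* The list decides feasibility. The greedy algorithm finds a menu meeting all listed sets within a factor $1+\ln O(S^{3d}\Phi)$ of the minimum (Chvátal 1979). By Lemma 2, this is the claimed ratio. All input numbers to the linear programs have $\operatorname{poly}(N)$ bits, so the time is $\operatorname{poly}(N,\Phi)=N^{O(\log H)}$. $\square$

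## 4 Hardness of Approximate Synthesis

### 4.1 Digits Prescribed by a Weight Vector

For integers $B\ge2$ and $m\ge1$, put $D=(d-1)m$ and $\Omega=\{0,\dots,B-1\}^D$. A *step* is the set of edges between two consecutive layers.

**Lemma 3 (Gray-code graph).** In time $\operatorname{poly}(B,2^m)$ one can construct a planning graph $\Gamma$ of horizon $(d-1)2^m$ and width at most $mB$, with features in $\mathbb Z^d$ of $O(m^2\log B)$ bits, that has the following properties.

1. There are $D$ marked steps, whose edges carry labels in $\{0,\dots,B-1\}$. Each complete path thus has a *label vector* in $\Omega$.
2. For each $x\in\Omega$ there are a complete path $\rho_x$ with label vector $x$ and a weight $w_x\in[0,1]^d$ such that $w_x^\top z(\rho_x)\ge w_x^\top z(\rho)+1$ for every complete path $\rho\ne\rho_x$.

*Proof.* We first build a block that handles $m$ digits with one parameter.

*The block.* Write each $t\in[2^m-1]$ as $t=2^{i-1}(2a+1)$. Call $i\in[m]$ its *level* and $\sigma_t=(-1)^a$ its *sign*. Layer $0$ has the single state $0$, and layers $1,\dots,2^m-1$ have states $0,\dots,m(B-1)$. For each $r\in\{0,\dots,B-1\}$, step $t$ has an edge labeled $r$ from $s$ to $s+\sigma_tr$ whenever both states exist. A final step joins all states to one end state. Mark the steps $t=2^{i-1}$ for $i\in[m]$.

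For a path, let $r_t$ be its label at step $t$ and $s_t$ its state after that step. The labels determine the path. Given $x\in\{0,\dots,B-1\}^m$, let $\rho_x$ use label $x_i$ at every step of level $i$. The signs within a level alternate, starting with $+1$. Each state of $\rho_x$ is therefore a sum of a subset of the digits of $x$, so the path exists.

Say that a path *agrees with $x$ below level $i$* if it uses label $x_j$ at every step of each level $j<i$. Let $t$ have level $i$, and let $1\le k<2^{i-1}$. The steps $t-k$ and $t+k$ both have the level of $k$, which is less than $i$. Their odd parts sum to a multiple of $4$, so their signs are opposite. For a path agreeing with $x$ below level $i$, their displacements cancel, and
$$s_{t+k}-s_{t-k-1}=\sigma_tr_t\qquad(0\le k<2^{i-1}).\tag{1}$$

*Costs by level.* Put $\omega_j=(2B)^{m-j}$ and $k_j=2^{j-1}$. For a step $t$ of level $i$, define
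$$X_t=\sigma_t\sum_{j<i}\omega_j\bigl(r_{t+k_j}\,s_{t+k_j}-r_{t-k_j}\,s_{t-k_j-1}\bigr).$$
Each product depends on a single edge of the path, through its label and one endpoint. Consequently
$$C_i(\rho,\lambda)=\sum_{t\text{ of level }i}\bigl(\omega_i^2r_t^2+2\omega_iX_t-2\lambda\omega_ir_t\bigr)$$
is a sum of edge costs that are affine in $\lambda$, have integer coefficients, and do not depend on $x$.

Fix $x$, put $\lambda_i=\sum_{j\le i}\omega_jx_j$, and take $\lambda=\lambda_m$. Suppose $\rho$ agrees with $x$ below level $i$. Then $r_{t\pm k_j}=x_j$ for each step $t$ of level $i$ and each $j<i$. By (1), $X_t=r_t\lambda_{i-1}$, and so
$$C_i(\rho,\lambda)=\sum_{t\text{ of level }i}\Bigl[(\lambda_{i-1}+\omega_ir_t-\lambda)^2-(\lambda_{i-1}-\lambda)^2\Bigr].\tag{2}$$
We have $\lambda-\lambda_{i-1}=\omega_i(x_i+\vartheta)$ with $0\le\vartheta\le\frac{B-1}{2B-1}<\frac12$. Each summand in (2) is therefore uniquely minimized over the integers at $r_t=x_i$.

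Now let $\rho\ne\rho_x$, and let $i$ be the lowest level at which their labels differ. Equation (2) and integrality give
$$C_j(\rho,\lambda)=C_j(\rho_x,\lambda)\quad(j<i),\qquad C_i(\rho,\lambda)\ge C_i(\rho_x,\lambda)+1.\tag{3}$$

*A single cost.* Put $\Lambda=(2B)^m$. The quantities $\lambda$, $s_t$, $B\sum_j\omega_j$, and $2^m$ are all at most $\Lambda$. Hence $|X_t|\le\Lambda^2$ and $|C_i|\le5\Lambda^4$ on every path. Let $K=10\Lambda^4+1$ and $C=\sum_iK^{m-i}C_i$. By (3),
$$C(\rho,\lambda)-C(\rho_x,\lambda)\ge K^{m-i}-(K-1)\sum_{j>i}K^{m-j}=1.$$
Write $C(\rho,\lambda)=\sum_{e\in\rho}\bigl(c_0(e)+\lambda c_1(e)\bigr)$. The integers $c_0(e)$ and $c_1(e)$ have $O(m^2\log B)$ bits.

*Several objectives.* Put $d-1$ blocks in series. An edge $e$ of block $j$ receives feature $-\Lambda c_1(e)$ in coordinate $j$, feature $-\Lambda c_0(e)$ in coordinate $d$, and zero elsewhere. Split $x\in\Omega$ into $d-1$ groups of $m$ digits, with parameters $\lambda^{(1)},\dots,\lambda^{(d-1)}$ as above. Under
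$$w_x=\Lambda^{-1}\bigl(\lambda^{(1)},\dots,\lambda^{(d-1)},1\bigr),$$
the return of a path is minus the sum of its block costs. The concatenation of the designated block paths is the required $\rho_x$. $\square$

**Example 1 (Two binary digits).** For $m=B=2$, the three labeled steps have levels $1,2,1$ and signs $+,+,-$. Here $\lambda=4x_1+x_2$. Minimizing $C_1$ forces $r_1=r_3=x_1$, so $s_3=r_2$ and $X_2=4x_1r_2$. Then $C_2=r_2^2-2x_2r_2$, which is minimized at $r_2=x_2$. The graph computes the product $x_1r_2$ by adding $r_2$ to its state and reading $x_1$ a second time.

### 4.2 Unions of Boxes as First Actions

A *box* is a nonempty product set $Y_1\times\dots\times Y_D\subseteq\Omega$. A *box system* gives each action a nonempty list of boxes, in such a way that all lists together cover $\Omega$. A menu *covers* a point if one of its actions lists a box containing that point.

**Lemma 4 (Realizing a box system).** Fix a rational $\varepsilon\ge0$. From a box system with $Q$ listed boxes, one can construct in time $\operatorname{poly}(Q,B,2^m)$ a planning graph with the same first actions, integer features, horizon $2+(d-1)2^m$, and width at most $QmB$. Every menu that covers $\Omega$ is exact, and every other menu has loss greater than $\varepsilon$.

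*Proof.* Each first action leads to its own state, which has one edge for each box in its list. These edges have zero features. The edge for a box enters a private copy of $\Gamma$. In that copy, delete the edges of the $j$th marked step whose labels lie outside $Y_j$, for every $j$. Then delete all states that lie on no complete path. The surviving paths are exactly those whose label vectors lie in the box, and at least one survives by Lemma 3.

Thus $Z_M$ consists of the totals of those paths of $\Gamma$ whose label vectors are covered by $M$. If $M$ covers $\Omega$, then $Z_M=Z_A$. If $M$ misses $x$, then $\rho_x$ is available to $A$ but not to $M$, and $M$ loses at least $1$ at $w_x$. Multiply all features by $\lfloor\varepsilon\rfloor+1$. $\square$

The argument does not need to identify the remaining vertices of the feature polytope, because a covering menu retains every path of $\Gamma$.

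### 4.3 Colorings That Read One Coordinate

Set Cover reductions use a family of colorings in which few color classes, taken from distinct colorings, cannot cover the universe. We need each coloring to read only a short header and one further coordinate. The construction follows the splitter method of Naor, Schulman, and Srinivasan (1995).

Fix an integer $q\ge2$ and put $\gamma=1/q$. Given $n$, let
$$b=2^{\lceil(\log_2n)^{3/4}\rceil},$$
and let $h$ be an integer with $(q-1)\ln b\le h\le(q-1)\ln b+2$.

**Lemma 5 (Local colorings).** Fix $C>0$, and let $n$ be sufficiently large. Let $|\Sigma|\le n$, let $1\le T\le C(\ln n)^{5/4}$ be an integer, and put $\ell=\lfloor(1-\gamma)Th\rfloor$. In deterministic time $\operatorname{poly}(n)$ one can construct a set $G$ with $|G|\le16n^4$ and, for all $g\in G$ and $\alpha\in\Sigma$, a position $\operatorname{pos}_g(\alpha)\in[T]$ and a coloring $\chi_{g,\alpha}:[b]\to[q]$ with the following property. For every $I\subseteq\Sigma$ with $|I|\le\ell$ and every $F:I\to[q]$, there are $g\in G$ and $\xi\in[b]^T$ such that
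$$\chi_{g,\alpha}\bigl(\xi_{\operatorname{pos}_g(\alpha)}\bigr)\ne F(\alpha)\qquad\text{for all }\alpha\in I.$$

*Proof.* Note that $h=\Theta((\ln n)^{3/4})$ and $\ell=O(\ln^2n)$. Put $R=\lceil\ln^5n\rceil$.

*One position.* A *pattern* is a partial function from $[R]$ to $[q]$ with at most $h$ points in its domain. There are at most $(Rq+1)^h=n^{o(1)}$ patterns. A function $\psi:[R]\to[q]$ *avoids* a pattern if the two differ at every point of that domain. A uniformly random $\psi$ does so with probability at least
$$\zeta=(1-1/q)^h\ge\tfrac14b^{-c},\qquad c=(q-1)\ln\tfrac{q}{q-1}<1.$$
Given any list of patterns, the method of conditional expectations finds a function avoiding at least a $\zeta$ fraction of them. Apply this $b$ times, each time to the patterns not yet avoided, to obtain $\psi_1,\dots,\psi_b$. At most $(Rq+1)^he^{-\zeta b}$ patterns remain. This is less than $1$, because $\zeta b\ge b^{1-c}/4$ exceeds every fixed power of $\ln n$. So every pattern is avoided by some $\psi_j$.

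*Distributing the labels.* Choose a prime $n'\in[n,2n]$ and embed $\Sigma$ in $\mathbb F_{n'}=\{0,\dots,n'-1\}$. Let $G$ be the set of polynomials of degree at most three over this field. Define
$$\operatorname{pos}_g(\alpha)=1+(g(\alpha)\bmod T),\qquad\operatorname{name}_g(\alpha)=1+(g(\alpha)\bmod R),$$
and set $\chi_{g,\alpha}(j)=\psi_j(\operatorname{name}_g(\alpha))$.

Fix $I$ and choose $g$ uniformly. The values $g(\alpha)$ are uniform and four-wise independent. The probability that two labels of $I$ share a name is at most $\ell^2(1/R+1/n)=o(1)$.

The number of labels of $I$ sent to a fixed position has mean $\bar\mu\le\ell(1/T+1/n)\le(1-\gamma/2)h$. Its fourth central moment is at most $\bar\mu+3\bar\mu^2\le4h^2$. It therefore exceeds $h$ with probability at most $64/(\gamma^4h^2)$. The sum of this bound over all positions is $O(T/h^2)=o(1)$.

Hence some $g$ gives distinct names to the labels of $I$ and sends at most $h$ of them to each position. The labels at position $j$ define a pattern $\operatorname{name}_g(\alpha)\mapsto F(\alpha)$. Choose $\xi_j$ so that $\psi_{\xi_j}$ avoids it. $\square$

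### 4.4 The Reduction from Label Cover

A Label Cover instance consists of a bipartite multigraph without isolated vertices, a positive rational probability distribution $\mu$ on its edges, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of its left endpoint to the label of its right endpoint. The *value* is the largest $\mu$-measure of edges satisfied by a labeling. We use the following result.

**Fact 1 (Dinur and Steurer 2014, Corollary 1.4).** For every constant $c>0$, given a Label Cover instance of size $n$ with $|\Sigma|\le n$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-c}$.

**Theorem 2 (Hardness at the threshold).** For every fixed $d\ge2$ and $\delta\in(0,1)$ there is $H_0$ with the following property. Fix a rational $\varepsilon\ge0$, a constant $\kappa\ge1$, and an integer function $H(S)$, computable in time $\operatorname{poly}(S)$, with $H_0\le H(S)\le S^\kappa$ for all large $S$. Given an integer $k$ and a planning graph with features in $\mathbb Z^d$, width $S$, and horizon $H(S)$, it is NP-hard to distinguish
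$$\mathrm{OPT}_0\le k\qquad\text{from}\qquad\mathrm{OPT}_\varepsilon>(1-\delta)\,\tau\,k .$$

*Proof.* Apply Fact 1 with $c=5$. We may assume that $n$ is large, since instances of bounded size can be decided directly.

*Parameters.* Put $q=\lceil8/\delta\rceil$ and $\gamma=1/q$, and take $b$ and $h$ as in Section 4.3. Set
$$S=n^{q(3q+7)},\qquad H=H(S),\qquad m=\Bigl\lfloor\log_2\frac{H-2}{d-1}\Bigr\rfloor,\qquad D=(d-1)m.$$
Choose $H_0$, depending only on $d$ and $\delta$, so that $H\ge H_0$ implies
$$D-1\ge(1-\gamma)(d-1)\log_2H.\tag{4}$$
Let $B=b^r$ be the largest power of $b$ not exceeding $S^{1-\gamma}$. Since $b\le S^\gamma$, we have $B\ge S^{1-2\gamma}$.

Expand the last $D-1$ digits of a point $x\in\Omega$ in base $b$. This identifies them with a vector $\xi\in[b]^T$, where $T=(D-1)r$. We have $m=O(\log n)$ and $r=O((\log n)^{1/4})$, so Lemma 5 applies. Let $\ell$, $G$, $\operatorname{pos}$, and $\chi$ be as in that lemma, and put
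$$\Delta=(1-2\gamma)\,\ell/q.$$
For large $n$, $\ell\ge(1-2\gamma)Th$. Also $Th\ge(q-1)(D-1)\ln B$. With (4), these give
$$\Delta\ge(1-2\gamma)^3(1-\gamma)^2\,\tau\ge(1-8\gamma)\tau\ge(1-\delta)\tau.\tag{5}$$

*Tests.* For a left vertex $v$, let $\mu(v)$ be the measure of its edges, and create $\lceil qn\mu(v)\rceil$ *copies* of $v$. Let $k\le(q+1)n$ be the total number of copies.

A *test* is a tuple $\theta=((e_1,c_1),\dots,(e_q,c_q))$ in which the edges $e_i$ share a right endpoint and $c_i$ is a copy of the left endpoint of $e_i$. Repetitions are allowed. There are at most $(nk)^q\le n^{3q}$ tests.

To draw a *random test*, first draw a right vertex $y$ from the marginal of $\mu$. Then, independently for each $i$, draw $e_i$ from $\mu$ conditioned on $y$, and draw $c_i$ uniformly from the copies of its left endpoint. For every copy $c$,
$$\Pr[c_i=c]\le\frac1{qn}\le\frac{1+\gamma}{k}.\tag{6}$$

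*The box system.* A *header* is a triple $(\theta,g,j)$ consisting of a test, an element $g\in G$, and an index $j\in[n^2]$. There are at most $16n^{3q+6}\le B$ headers. Fix a surjection from the values of the first digit onto the headers. Each $x\in\Omega$ now has a header and a vector $\xi$, and every combination occurs. There are two kinds of actions.

- The *filler action* $j\in[n^2]$ lists one box, consisting of all points whose header has index $j$.
- There is a *label action* $(c,\beta)$ for each copy $c$ and each $\beta\in\Sigma$. Consider any test $\theta$, any $g\in G$, and any $i\in[q]$ such that $c_i=c$ and $\alpha=\pi_{e_i}(\beta)$ is defined. The action lists the set of points whose header begins with $(\theta,g)$ and that satisfy
$$\chi_{g,\alpha}\bigl(\xi_{\operatorname{pos}_g(\alpha)}\bigr)=i.\tag{7}$$

Each set of the second kind constrains the first digit and one other digit separately, so it is a box or is empty. Discard empty sets and actions with empty lists. The fillers cover $\Omega$, so this is a box system.

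It has $Q\le16qn^{3q+5}+n^2$ boxes. Thus $Qm\le n^{3q+7}=S^\gamma$, and Lemma 4 produces a graph of width at most $S$ and horizon at most $H$ in polynomial time. Append zero-feature steps and duplicate a non-root edge until the horizon is exactly $H$ and the width is exactly $S$. By Lemma 4 and (5), it remains to show that value $1$ gives a cover with at most $k$ actions, and that value at most $(\log n)^{-5}$ excludes a cover with at most $\Delta k$ actions.

*Completeness.* Take a labeling that satisfies every edge. For each copy $c$, retain the action $(c,\beta)$, where $\beta$ is the label of the vertex copied by $c$, unless that action was discarded. Consider a point with header $(\theta,g,j)$. The labels chosen for $c_1,\dots,c_q$ all project to the label $\alpha$ of the common right endpoint. Let $i=\chi_{g,\alpha}(\xi_{\operatorname{pos}_g(\alpha)})$. The action chosen for $c_i$ covers the point by (7). So at most $k$ actions cover $\Omega$.

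*Soundness.* Suppose $M$ covers $\Omega$ and $|M|\le\Delta k$. Since $\Delta k=O(n\log^2n)<n^2$, some filler $j^*$ is absent from $M$. Define $\mathcal L_c=\{\beta:(c,\beta)\in M\}$, and call a test *light* if $\sum_i|\mathcal L_{c_i}|\le\ell$. By (6), a random test satisfies
$$\mathbb E\sum_i|\mathcal L_{c_i}|\le q(1+\gamma)\Delta\le(1-\gamma)\ell .$$
By Markov's inequality, it is light with probability at least $\gamma$.

For a light test $\theta$, let $I_i=\pi_{e_i}(\mathcal L_{c_i})$. We claim that two of the sets $I_1,\dots,I_q$ intersect. Otherwise, define $F(\alpha)=i$ for $\alpha\in I_i$. The domain of $F$ has size at most $\ell$, so Lemma 5 supplies $g$ and $\xi$ for which (7) fails for every $i$ and every $\alpha\in I_i$. A point with header $(\theta,g,j^*)$ and vector $\xi$ is then covered by no action of $M$, a contradiction.

Consequently there are fixed indices $i\ne i'$ such that, with probability at least $\gamma/q^2$, a random test is light and $I_i\cap I_{i'}\ne\varnothing$.

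Construct a random labeling, independently at each vertex. A left vertex $v$ chooses a uniform copy $c_v$ and then a uniform label in $\mathcal L_{c_v}$. A right vertex $y$ draws an edge $e'$ from $\mu$ conditioned on $y$, a uniform copy $c'$ of its left endpoint, and a uniform $\beta'\in\mathcal L_{c'}$. It takes the label $\pi_{e'}(\beta')$. If a list is empty or a projection is undefined, use an arbitrary label.

Draw $e=(v,y)$ from $\mu$. The pairs $(e,c_v)$ and $(e',c')$, with the latter chosen by $y$, have the same joint distribution as $(e_i,c_i)$ and $(e_{i'},c_{i'})$. With probability at least $\gamma/q^2$, both lists have size at most $\ell$ and their projections intersect. In that event $e$ is satisfied with probability at least $\ell^{-2}$. The value is therefore at least $\gamma/(q^2\ell^2)$. Since $\ell=O(\log^2n)$, this exceeds $(\log n)^{-5}$ for large $n$. $\square$

**Corollary 1 (The threshold).** Fix $d\ge2$, a rational $\varepsilon\ge0$, and $\delta\in(0,1)$.

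1. For every sufficiently large constant horizon, the ratio $(1+\delta)\tau$ is achievable in polynomial time on graphs of sufficiently large width. The ratio $(1-\delta)\tau$ is not, unless $\mathrm P=\mathrm{NP}$.
2. On graphs with $H=S$, the ratio $(1+o(1))\tau$ is achievable in quasi-polynomial time. The ratio $(1-\delta)\tau$ is not, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$.
3. On all graphs, the ratio $O(\log^2N)$ is achievable in quasi-polynomial time, and the ratio $c\log^2N$ is NP-hard for some $c>0$.

*Proof.* The algorithms are given by Theorem 1. For the lower bounds, apply Theorem 2 with constant $H(S)$ or with $H(S)=S$. In the latter case the constructed instances have $N\le S^{O(1)}$, so $\tau=\Omega(\log^2N)$. $\square$

## 5 Extensions and Boundaries

### 5.1 The Need for Quasi-Polynomial Time

Retaining every action achieves ratio $|A|$. With substantially less time than Theorem 1 uses, no better guarantee is possible under ETH. We use ETH in the form that 3-SAT on $\nu$ variables has no deterministic $2^{o(\nu)}$-time algorithm (Impagliazzo and Paturi 2001).

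**Theorem 3 (Running time).** Fix $d\ge2$ and a rational $\varepsilon\ge0$, and assume ETH. No deterministic algorithm running in time $N^{o(\log N)}$ decides feasibility of a menu. No such algorithm always returns a feasible menu of size less than $|A|\cdot\mathrm{OPT}_\varepsilon$, even on instances with $|A|\ge N^{c}$ for a suitable constant $c>0$.

*Proof.* It suffices to treat $d=2$ and append zero coordinates. Take a 3-CNF formula on $\nu$ variables, with repeated and tautological clauses removed. Put $m=\lceil\sqrt\nu\rceil+1$ and $B=2^m$. The last $m-1$ digits of a point of $\Omega$ contain at least $\nu$ bits. Read $\nu$ of them as a truth assignment. The points that falsify a given clause form a box.

For each $j\in\{0,\dots,B-1\}$, let action $j$ list all clause boxes and the box $\{x:x_1=j\}$. Lemma 4 gives an instance with $N=2^{O(\sqrt\nu)}$ and $|A|=2^m=N^{\Omega(1)}$.

If the formula is unsatisfiable, every single action covers $\Omega$. If it is satisfiable, a point with first digit $j$ that encodes a satisfying assignment is covered only by action $j$. The only feasible menu is then $A$. Either algorithm distinguishes these cases in time $N^{o(\log N)}=2^{o(\nu)}$. $\square$

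### 5.2 Unit Increments

A graph has unit increments if every feature is zero or a standard basis vector. In this regime, treated by Yang (2026), the threshold has only one logarithm and follows directly from known lattice estimates.

**Proposition 1 (Unit increments).** Fix $d\ge2$ and put $\theta_d=d(d-1)/(d+1)$. On unit-increment graphs, a minimum exact menu can be approximated within $\theta_d\ln H+O(1)$ in polynomial time. For every fixed $\delta>0$, the ratio $(1-\delta)\theta_d\ln H$ is NP-hard.

*Proof.* A full-dimensional lattice polytope in $\mathbb R^r$, $r\ge2$, has $O(\operatorname{vol}^{(r-1)/(r+1)})$ vertices (Andrews 1963). The polytope $\operatorname{conv}Z_A$ is a lattice polytope in $[0,H]^d$. If it is not full-dimensional, project it injectively onto as many coordinates as its dimension. In all cases it has $O(H^{\theta_d})$ vertices. Dynamic programming lists every $Z_{\{a\}}$ in polynomial time. A menu is exact precisely when it reaches all vertices (Yang 2026, Theorem 1), so greedy covering gives the upper bound.

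For the lower bound, Set Cover on $u$ elements is NP-hard to approximate within $(1-\delta/2)\ln u$ (Dinur and Steurer 2014, Corollary 1.5). The convex hull of the integer points in a ball of radius $R$ about the origin has $\Theta(R^{\theta_d})$ vertices (Bárány and Larman 1998). Choose an integer $R=O(u^{1/\theta_d})$ for which there are at least $u$ vertices. Translate them by $(R,\dots,R)$ and assign a distinct vertex to each element.

As in Yang's planar reduction, each set becomes a first action that branches to unit-increment chains realizing the points of its elements. Pad the chains to a common horizon $H=O(R)$. Exact menus are precisely set covers, and $\theta_d\ln H\le\ln u+O(1)$. Thus $(1-\delta)\theta_d\ln H\le(1-\delta/2)\ln u$ for large $u$. $\square$

| Features, fixed $d\ge2$ | Achievable ratio | Time | NP-hard ratio |
|---|---|---|---|
| Unit increments, $\varepsilon=0$ | $\theta_d\ln H+O(1)$ | polynomial | $(1-\delta)\theta_d\ln H$ |
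| Binary, any fixed $\varepsilon\ge0$ | $\tau+O(\log H+\log S)$ | $N^{O(\log H)}$ | $(1-\delta)\tau$, for $H_0\le H\le S^\kappa$ |

*Table 1: Approximation thresholds for menu synthesis.*

### 5.3 Simplex Weights and Short Numbers

The features in Theorems 2 and 3 have $O(\log^3N)$ bits, and all separating weights $w_x$ lie in $[0,1]^d$. Normalizing $w_x$ to the probability simplex divides its margin by at most $d$, which can be restored by multiplying the features by $d$. A covering menu satisfies $Z_M=Z_A$ and is exact for any weight set. Both lower bounds therefore hold for simplex weights with the same number of objectives.

## 6 Conclusion

For a fixed number $d\ge2$ of objectives and large horizons at most polynomial in the width, first-action menus have approximation threshold $(d-1)\log_2H\cdot\ln S$. Greedy covering attains it up to lower-order terms in quasi-polynomial time for any tolerance, and improving it by a constant factor is NP-hard. The additional logarithm, compared with unit increments, comes from the number of digits that a weight vector can prescribe along a path. Our lower bound does not determine the threshold when $d$ grows with the input or when the horizon is superpolynomial in the width.

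## References

Andrews, G. E. 1963. A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Transactions of the AMS* 106.

Bárány, I.; and Larman, D. G. 1998. The convex hull of the integer points in a large ball. *Mathematische Annalen* 312.

Carstensen, P. J. 1983. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming.* Ph.D. thesis, University of Michigan.

Chillara, S.; Gajjar, K.; and Raja, N. 2026. Shortest paths with linear edge weights. Preprint. Bounds quoted as reported by C. Michini and Y. Wang, arXiv:2612.23316.

Chvátal, V. 1979. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4(3).

Dinur, I.; and Steurer, D. 2014. Analytical approach to parallel repetition. *STOC*. Numbering follows arXiv:1305.1979.

Edelsbrunner, H. 1987. *Algorithms in Combinatorial Geometry.* Springer.

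Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4).

Gajjar, K.; and Radhakrishnan, J. 2019. Parametric shortest paths in planar graphs. *FOCS*. arXiv:1811.05115.

Grandoni, F.; Laekhanukit, B.; and Li, S. 2019. O(log² k / log log k)-approximation algorithm for directed Steiner tree: A tight quasi-polynomial-time algorithm. *STOC*.

Gusfield, D. 1980. *Sensitivity Analysis for Combinatorial Optimization.* Ph.D. thesis, University of California, Berkeley.

Halperin, E.; and Krauthgamer, R. 2003. Polylogarithmic inapproximability. *STOC*.

Impagliazzo, R.; and Paturi, R. 2001. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62(2).

Lund, C.; and Yannakakis, M. 1994. On the hardness of approximating minimization problems. *Journal of the ACM* 41(5).

Moshkovitz, D. 2015. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing* 11.

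Mulmuley, K.; and Shah, P. 2001. A lower bound for the shortest path problem. *Journal of Computer and System Sciences* 63(2).

Naor, M.; Schulman, L. J.; and Srinivasan, A. 1995. Splitters and near-optimal derandomization. *FOCS*.

Weibel, C. 2012. Maximal f-vectors of Minkowski sums of large numbers of polytopes. *Discrete & Computational Geometry* 47. arXiv:1002.0155.

Yang, Y. 2026. Lossless first-action menus for linear-reward planning. arXiv:2611.19795.
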